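# The effect of the basis on $S$-estimators for functional principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

$S$-estimators for functional principal components expand the curves in an orthonormal basis and minimize the sum of squared robust scales of the residual coordinates. Unlike classical principal components, they can change when the basis is replaced by another one with the same span. We find the exact order of the largest error that a choice of basis can produce, when the basis may depend on the data and have any finite size. We consider Gaussian scale mixtures with known location, ten finite moments and a gap after the $q$th eigenvalue, residuals defined by orthogonal projection, and a smooth bounded loss such as Tukey's biweight. The order is an explicit function of the eigenvalues $\lambda_k$ of the scatter operator. Among bases that span the sample and the target subspace, consistency holds uniformly, but the rate can be arbitrarily slow. The root-$n$ rate holds uniformly if and only if
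$$\sum_{r\ge1}\Big(\sum_{2^{2^{r-1}}<k\le 2^{2^r}}\sqrt{\lambda_k}\Big)^2<\infty .$$
Brownian motion fails this condition, and its worst-case rate is $\log n/\sqrt n$.

**Key Words:** Choice of basis, Functional data analysis, Principal components, Rates of convergence, $S$-estimator.

**AMS Subject Classification:** MSC 62G35, 62H25, 62G20

## 1 Introduction

Classical principal components minimize the total variance of the residuals. Total variance is a trace, so it can be computed by adding the variances of the coordinates in any orthonormal basis. Boente and Salibián-Barrera (2015) obtained a robust procedure by replacing each of these variances with a squared $M$-scale. For functional data they expand the curves in a basis, which they allow to be arbitrary as long as it is rich enough. They proved consistency in fixed dimension, and Fisher-consistency for elliptical processes as a fixed basis is extended.

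A sum of squared robust scales is not a trace. Consider two analysts who have the same curves and use different bases, each of which reproduces the curves without error. They will obtain the same classical components, but in general different $S$-estimators. Moreover, bases are often chosen after looking at the data, through the placement of knots, a search in a wavelet library or a preliminary fit. Results for a fixed basis do not cover these choices. We therefore ask: *how large can the error of the $S$-estimator be made by the choice of basis alone?*

The question is specific to coordinatewise criteria. The subspace estimators of Maronna (2005) use a single scale of the residual norms and are orthogonally equivariant. For them, Cevallos-Valdiviezo and Van Aelst (2019) studied by simulation the effect of rotations on non-equivariant starting values. The projection-pursuit estimators of Bali *et al.* (2011) use a basis only through its span. We know of no earlier bound on the effect of the basis for the estimator considered here.

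The closest mathematical work is in learning theory. The gradient of the $S$-criterion leads to sums $\sum_j a_jh(\langle x,\delta_j\rangle)$ with orthonormal $\delta_j$, which are networks with one hidden layer of bounded spectral norm. Vardi *et al.* (2022) showed that, for worst-case bounded inputs, such a constraint does not give width-free bounds in general. They also showed, using power series, that it does for suitable analytic $h$. The score functions of $S$-estimators have compact support and are not analytic, and we need matching bounds for a given distribution.

We answer the question for Gaussian scale mixtures with known location and ten moments, under the smoothness and eigenvalue conditions of Section 2. The upper bound holds for all bases at once, and needs no restriction on their size. The lower bound has the same order for every admissible sequence of eigenvalues. It concerns the global minimizers of the criterion, and it is attained by a basis built from the sample and the true eigenfunctions.

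Section 2 defines the estimators and the model. Section 3 states the results, and Section 4 evaluates the rate in some examples. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 $S$-estimators in an arbitrary basis

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, with an orthonormal basis $\{\phi_k\}_{k\ge1}$. We observe independent copies $X_1,\dots,X_n$, $n\ge2$, of
$$X=V\sum_{k\ge1}\lambda_k^{1/2}Z_k\phi_k , \tag{1}$$
where the $Z_k$ are independent $N(0,1)$ variables and $V>0$ is independent of them. Elliptical elements of infinite rank are scale mixtures of this kind (Boente *et al.*, 2014). The location is known and equal to $0$. The scatter operator is $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$, and the target is $\mathcal L_q=\operatorname{span}\{\phi_1,\dots,\phi_q\}$. The following conditions are assumed throughout.

**A1.** $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum_k\lambda_k<\infty$, $\lambda_q>\lambda_{q+1}>0$ and $\mathbb EV^{10}<\infty$.

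**A2.** The loss $\rho$ is even and has a Lipschitz second derivative. It increases strictly from $0$ to $1$ on an interval $[0,c_\rho]$ and equals $1$ on $[c_\rho,\infty)$. The constant $b$ lies in $(0,1)$.

Tukey's biweight satisfies A2 for any tuning constant. The $M$-scale of the sample in the direction $u$ is
$$\widehat\sigma(u)=\inf\Big\{s>0:\ \frac1n\sum_{i=1}^n\rho\big(\langle X_i,u\rangle/s\big)\le b\Big\}.$$
After moving a constant between $V$ and $\Gamma$, we may assume that $\mathbb E\rho(VZ_1)=b$. The population scale is then $\sigma(u)=\langle\Gamma u,u\rangle^{1/2}$.

By a *basis* we mean a finite orthonormal system $\delta=(\delta_1,\dots,\delta_p)$ with $p\ge q$. Its span is denoted $\mathcal H_\delta$, and $\pi_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$. The $j$th coordinate of the residual $X_i-\pi_{\mathcal L}X_i$ is $\langle X_i,\delta_j-\pi_{\mathcal L}\delta_j\rangle$. An $S$-estimator $\widehat{\mathcal L}_\delta$ is therefore any minimizer of
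$$\widehat\Psi_\delta(\mathcal L)=\sum_{j=1}^p\widehat\sigma^2(\delta_j-\pi_{\mathcal L}\delta_j) \tag{2}$$
over the $q$-dimensional subspaces of $\mathcal H_\delta$. This is the estimator in equation (4) of Boente and Salibián-Barrera (2015), applied to the coefficients of the curves on $\delta$. Minimizers exist because $\widehat\sigma$ is lower semicontinuous.

Errors are measured by the Hilbert–Schmidt distance $d(\mathcal L,\mathcal L')=\|\pi_{\mathcal L}-\pi_{\mathcal L'}\|_{HS}$. The approximation error of a basis is
$$\beta(\delta)=\min\{d(\mathcal L,\mathcal L_q):\ \mathcal L\subset\mathcal H_\delta,\ \dim\mathcal L=q\}.$$
We call $\delta$ *exact* if $\mathcal H_\delta$ contains $\mathcal L_q$ and all the observations. For $n\ge q$, all exact bases give the same classical estimator. Its error is $O_P(n^{-1/2})$, however slowly the eigenvalues decay (Dauxois *et al.*, 1982).

## 3 The worst-case rate over all bases

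Let $N_r=2^{2^r}$. Divide the positive integers into the blocks $I_0=\{1,2\}$ and $I_r=(N_{r-1},N_r]$, $r\ge1$, and define
$$A_r=\sum_{k\in I_r,\ k\le n}\sqrt{\lambda_k},\qquad R_n^2=\frac1n\sum_{r\ge0}A_r^2+\sum_{k>n}\lambda_k . \tag{3}$$

### 3.1 An upper bound

The analysis rests on a maximal inequality. Write $\mathbb P_n$ for the sample average, and put $\nu_n=\mathbb P_n-\mathbb E$, $\psi=\rho'$ and $\chi(t)=t\psi(t)$. The error of the estimating equations in the direction $u$ is measured by
$$\omega(u)=\sup_{t>0,\ t\ge\sigma(u)/2}t\,\Big\{\big|\nu_n\rho(\langle X,u\rangle/t)\big|+\big|\nu_n\chi(\langle X,u\rangle/t)\big|+\big\|\nu_n[\psi(\langle X,u\rangle/t)X]\big\|\Big\}.$$
Let $W_n^2$ be the supremum of $\sum_j\omega(u_j)^2$ over all finite families with $\sum_ju_j\otimes u_j\le\mathbb I$, the identity operator. Below, $C$ depends only on $\rho$, $b$, $q$, $\Gamma$ and the law of $V$.

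**Proposition 3.1.** *Under A1 and A2, $\mathbb EW_n^2\le CR_n^2$.*

**Theorem 3.1.** *Under A1 and A2, with probability one, every basis $\delta$ and every minimizer of (2) satisfy*
$$d(\widehat{\mathcal L}_\delta,\mathcal L_q)\le C\{\beta(\delta)+W_n\}.$$

Since $W_n$ does not involve $\delta$, the bound applies to any rule for selecting the basis and its size.

### 3.2 A matching lower bound

**Theorem 3.2.** *Assume A1 and A2. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $1-\epsilon$. There is an exact basis $\delta$ for which every minimizer of (2) satisfies*
$$d(\widehat{\mathcal L}_\delta,\mathcal L_q)\ge cR_n .$$
*The same bound holds for every basis obtained by adding elements to $\delta$.*

The two theorems answer the question posed in the Introduction.

**Corollary 3.1.** *Assume A1 and A2. Let $\Delta_n$ be the supremum of $d(\widehat{\mathcal L}_\delta,\mathcal L_q)$ over all exact bases and all minimizers.*

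*(a) Both $\Delta_n/R_n$ and $R_n/\Delta_n$ are $O_P(1)$.*

*(b) $R_n\to0$. Hence $\widehat{\mathcal L}_{\delta_n}$ is consistent for any data-dependent bases $\delta_n$ with $\beta(\delta_n)\to0$ in probability.*

*(c) $\Delta_n=O_P(n^{-1/2})$ if and only if*
$$\sum_{r\ge0}\Big(\sum_{k\in I_r}\sqrt{\lambda_k}\Big)^2<\infty . \tag{4}$$
*Otherwise $\sqrt n\,\Delta_n\to\infty$ in probability.*

The blocks have an informal explanation. A direction in $K$ coordinates can be tuned to the sample so that its estimating equation has an error of order $\sqrt{K/n}$. A harmful basis needs many such directions, spread evenly in space. Because $\psi$ is nonlinear, $K$ coordinates generate polynomially many of them, enough to fill the next $K^2$ coordinates. So the contributions of the indices between $K$ and $K^2$ add linearly, while those of distant blocks add in squares. The same blocks occur in Tandori's (1962) criterion for unconditional convergence of orthogonal series, although we do not use that result.

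## 4 Examples

### 4.1 Polynomial decay

If $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, then (3) gives the following orders.

| Decay | Order of $\Delta_n$ |
|---|---|
| $\alpha>2$ | $n^{-1/2}$ |
| $\alpha=2$ | $n^{-1/2}\log n$ |
| $1<\alpha<2$ | $n^{-(\alpha-1)/2}$ |

Brownian motion, which generates the uncontaminated curves in Model 3 of Boente and Salibián-Barrera (2015), has $\alpha=2$. For rougher processes the loss is polynomial. Since $R_n^2\ge\sum_{k>n}\lambda_k$, a suitable choice of eigenvalues makes the worst-case rate as slow as desired.

### 4.2 The boundary of the root-$n$ rate

Condition (4) is implied by $\sum_k\sqrt{\lambda_k}<\infty$, and it implies $\sum_kk\lambda_k<\infty$ by (A.3) below. Neither implication can be reversed. Take
$$\sqrt{\lambda_k}\asymp\{k\log k\,(\log\log k)^\gamma\}^{-1},\qquad\gamma\ge0 .$$
The sum over $I_r$ has order $r^{-\gamma}$, so (4) holds exactly when $\gamma>1/2$. In contrast, $\sum_k\sqrt{\lambda_k}$ is finite only when $\gamma>1$, and $\sum_kk\lambda_k$ is always finite.

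## 5 Concluding Remarks

Under A1 and A2, any rich enough basis gives a consistent estimator, even one chosen after seeing the data. For the root-$n$ rate, the basis can be arbitrary only under (4). When (4) fails, a proof of that rate must use some property of the selection rule beyond the quality of the approximation.

The lower bound is a worst-case statement. It does not say that a basis fixed in advance, or any particular selection rule, is slow. We have not optimized the moment condition, and we have not treated an estimated location or contaminated samples. Boente and Salibián-Barrera (2015) also give a formulation in which the scores are free parameters rather than orthogonal projections. Our results do not cover that version.

## A Appendix

### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. The function $\bar\rho(t)=\mathbb E\rho(VZ_1/t)$ has a continuous negative derivative, and $\bar\rho(1)=b$. Since $\rho(t)\le Ct^2$,
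$$\widehat\sigma^2(u)\le C\,\mathbb P_n\langle X,u\rangle^2 . \tag{A.1}$$
Besides symmetrization, contraction and the bounded differences inequality, we use four standard results.

**T1** (Maurey–Pisier; Pisier, 1986, Theorem 2.2). Let $\Phi$ be a smooth map between finite-dimensional spaces with bounded derivative, and let $|\cdot|$ be a seminorm. If $Z$ and $G$ are independent standard Gaussian vectors, then $\mathbb E|\Phi(Z)-\mathbb E\Phi(Z)|^2\le(\pi/2)^2\,\mathbb E|\Phi'(Z)G|^2$.

**T2** (Dudley; van der Vaart and Wellner, 1996, Section 2.2). Suppose a centred separable Gaussian process has standard deviations at most $\vartheta$, and covering numbers $\mathcal N(\epsilon)$ in its intrinsic metric. Then the supremum of its modulus has $L^2$ norm at most $C\int_0^\vartheta\{1+\log\mathcal N(\epsilon)\}^{1/2}d\epsilon$.

**T3** (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5). Let $a$ range over a disc of radius $\tau\ge1$ in $\mathbb R^2$. If $|f_a|\le F$ and $|f_a-f_{a'}|\le F\|a-a'\|$, then $n\,\mathbb E\sup_a|\nu_nf_a|^2\le C\log(2\tau)\,\mathbb EF^2$.

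**T4** (Chevet's inequality with Gaussian concentration; Vershynin, 2018, Section 8.7). If $G$ is a standard Gaussian matrix with $N$ columns and $\mathbf Q\ge0$, then $\mathbb E\|\mathbf Q^{1/2}G\|^2\le C(\operatorname{tr}\mathbf Q+N\|\mathbf Q\|)$.

Call $u$ *regular* if $s=\widehat\sigma(u)>0$ and $\mathbb P_n\chi(\langle X,u\rangle/s)\ge\frac12\mathbb E\chi(VZ_1)$. For such $u$, put
$$\nabla(u)=2s\,\frac{\mathbb P_n[\psi(\langle X,u\rangle/s)X]}{\mathbb P_n\chi(\langle X,u\rangle/s)} .$$

**Lemma A.1.** *If $u$ is regular, then for all $v\in\mathcal H$,*
$$|\widehat\sigma^2(u+v)-\widehat\sigma^2(u)-\langle\nabla(u),v\rangle|\le C\,\mathbb P_n\langle X,v\rangle^2 .$$

PROOF. By homogeneity we may take $s=1$. Write $x=\langle X,u\rangle$, $y=\langle X,v\rangle$, $\epsilon^2=\mathbb P_ny^2$ and $a=\mathbb P_n[\psi(x)y]/\mathbb P_n\chi(x)$, so that $|a|\le C\epsilon$. We may assume $\epsilon>0$. The map $(t,z)\mapsto\rho(tz)$ has bounded second derivatives on $[1/2,2]\times\mathbb R$. Hence, for $t\in[1/2,2]$,
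$$\mathbb P_n\rho(t(x+y))=b+(t-1+a)\,\mathbb P_n\chi(x)+O\{(t-1)^2+\epsilon^2\}.$$
Take $t=1-a\pm C_1\epsilon^2$ with $C_1$ large. If $\epsilon$ is below a small constant $\epsilon_1$, the two resulting values lie strictly on opposite sides of $b$. Thus $1/\widehat\sigma(u+v)=1-a+O(\epsilon^2)$, which gives the claim.

Now let $\epsilon\ge\epsilon_1$. The expansion with $y=0$ and monotonicity give $\mathbb P_n\rho(x/2)\le b-c$. For $s'\ge2$, therefore, $\mathbb P_n\rho((x+y)/s')\le b-c+C\epsilon/s'$. So $\widehat\sigma(u+v)\le C\epsilon$, and each of the three terms in the claim is $O(\epsilon^2)$. □

### A.2 The maximal inequality

Fix $\tau\ge1$ and let $B_\tau=\{u:\sigma(u)\le\tau\}$. For a random function $D$ and a nonrandom set $U\subset B_\tau$, define the seminorm
$$\|D\|_U^2=\mathbb E\sup_\mu\int_U|D(u)|^2d\mu(u),$$
where $\mu$ ranges over finitely supported positive measures with $\int u\otimes u\,d\mu\le\mathbb I$.

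**Lemma A.2.** *Let $\eta=1$ or $\eta=VZ_k$, and let $D(u)=\nu_n[\eta(e^{\mathrm i\langle X,u\rangle}-1)]$. Then $\|D\|_{B_\tau}\le C\tau^{1/4}R_n$, with $C$ independent of $k$, $\tau$ and $n$.*

PROOF. If $\eta=1$, set $k=1$. Let $w$ be the sequence with entries $\lambda_j^{1/2}\langle u,\phi_j\rangle$. Then $\langle X,u\rangle=V\langle Z,w\rangle$, $\|w\|=\sigma(u)$ and $\int w\otimes w\,d\mu\le\operatorname{diag}(\lambda_j)$.

Let $\bar m=\lfloor\log_2n\rfloor$, $J_{-1}=\{k\}$ and $J_m=[2^m,2^{m+1})\setminus\{k\}$ for $m\ge0$. Write $w_m$, $w_{\le m}$ and $w_{>m}$ for the parts of $w$ on $J_m$, on $J_{-1}\cup\dots\cup J_m$, and on the remaining indices. Put $a_m=2^m\lambda_{2^m}^{1/2}$, so that
$$\sum_{j\in J_m}\lambda_j\le2^{-m}a_m^2,\qquad a_m\le2\sum_{2^{m-1}<j\le2^m}\sqrt{\lambda_j}. \tag{A.2}$$
Say that $m\in\{0,1\}$ has *level* $0$, and that $m\in(2^{r-1},2^r]$ has level $r\ge1$. By (A.2),
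$$\sum_{m\le\bar m\text{ of level }r}a_m\le2A_r,\qquad\sum_{j\le n}j\lambda_j\le2\sum_{m\le\bar m}a_m^2\le8\sum_rA_r^2 . \tag{A.3}$$

*Step 1: a martingale decomposition.* Let
$$e_m(u)=\exp\{\mathrm iV\langle Z,w_{\le m}\rangle-V^2\|w_{>m}\|^2/2\}.$$
This is the conditional mean of $e^{\mathrm i\langle X,u\rangle}$ given $V$ and the $Z_j$ with $j\in J_{-1}\cup\dots\cup J_m$. Hence $D=D_{-1}+\sum_{m=0}^{\bar m}D_m+D_\infty$, where
$$D_{-1}=\nu_n[\eta(e_{-1}-1)],\quad D_m=\mathbb P_n[\eta(e_m-e_{m-1})],\quad D_\infty=\mathbb P_n[\eta(e^{\mathrm i\langle X,u\rangle}-e_{\bar m})].$$

We have $|e^{\mathrm i\langle X,u\rangle}-e_{\bar m}|\le V(|\langle Z,w_{>\bar m}\rangle|+\|w_{>\bar m}\|)$, and only indices above $n$ occur here. Jensen's inequality gives $\|D_\infty\|_{B_\tau}^2\le C\sum_{j>n}\lambda_j$.

The term $D_{-1}$ is a function of two variables, the $k$th entry of $w$ and $\|w_{>-1}\|$, and it vanishes at the origin. Apply T3 to its partial derivatives, with $F=C|\eta|(1+V)^2(1+Z_k^2)$. This gives $|D_{-1}|\le\Xi\|w\|$ on $B_\tau$, where $\mathbb E\Xi^2\le C\log(2\tau)/n$. Since $\int\|w\|^2d\mu\le\operatorname{tr}\Gamma$ and $R_n^2\ge\lambda_1/n$, both $D_{-1}$ and $D_\infty$ satisfy the required bound.

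*Step 2: a single term.* Fix $0\le m\le\bar m$, and let
$$y(u)=n^{-1/2}\big(\eta_iV_ie_{m,i}(u)\big)_{i\le n}\in\mathbb C^n,$$
where the subscript $i$ refers to the $i$th observation. Let $G$ be an independent standard Gaussian $n\times|J_m|$ matrix. Apply T1 to the variables $Z_{ij}$, $j\in J_m$, conditionally on the others and on the $V_i$. Taking finitely many measures $\mu$ first and then passing to the limit, we get
$$\sqrt n\,\|D_m\|_U\le(\pi/2)\,\|y(u)^{\mathrm T}Gw_m\|_U .$$

The vector $y$ depends on $u$ only through $\tilde w=(w_{\le m},\|w_{>m}\|)$, which lies in a ball of radius $\tau$ and dimension at most $3\cdot2^m$. Let $\mathbf Z$ be the matrix of the $Z_{ij}$ with $j\in J_{-1}\cup\dots\cup J_m$. From $|e_m-e_m'|^2\le2|e_m-e_m'|$ and the Cauchy–Schwarz inequality,
$$\|y\|\le\kappa,\qquad\|y-y'\|\le\kappa\|\tilde w-\tilde w'\|^{1/2}, \tag{A.4}$$
where
$$\kappa^2=\mathbb P_n\eta^2V^2+2(\mathbb P_n\eta^4V^6)^{1/2}(1+n^{-1/2}\|\mathbf Z\|).$$
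As $\mathbf Z$ has at most $2n$ columns, T4 and A1 give $\mathbb E\kappa^2\le C$.

Let $\mathcal V\subset\mathbb C^n$ be a sample-dependent subspace whose dimension is at most a nonrandom number $N$. Put $\vartheta=\sup_{u\in U}\operatorname{dist}(y(u),\mathcal V)$, so that $\vartheta\le\kappa$. We treat the components of $y$ in $\mathcal V$ and $\mathcal V^\perp$ separately. For the first,
$$\int_U|(\pi_{\mathcal V}y)^{\mathrm T}Gw_m|^2d\mu\le\kappa^2\sum_{j\in J_m}\lambda_j\|\pi_{\mathcal V}G_{\cdot j}\|^2,$$
and the right side has mean at most $CN2^{-m}a_m^2$.

For the second, condition on the sample and consider the Gaussian process $(y-\pi_{\mathcal V}y)^{\mathrm T}Gv$, indexed by $u\in U$ and $\|v\|\le1$. Its standard deviations are at most $\vartheta$. By (A.4), for $\epsilon\le\kappa$,
$$1+\log\mathcal N(\epsilon)\le C2^m\log(C\tau\kappa^2/\epsilon^2)\le C2^m(\tau\kappa^2/\epsilon^2)^{1/4}.$$
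By T2, its supremum has conditional $L^2$ norm at most $C2^{m/2}\tau^{1/8}\kappa^{1/4}\vartheta^{3/4}$. Let $M_m(U)=\sup_\mu\int_U\|w_m\|^2d\mu$, which is at most $2^{-m}a_m^2$. Hölder's inequality now yields
$$\sqrt n\,\|D_m\|_U\le C(2^{-m}N)^{1/2}a_m+C\tau^{1/8}(\mathbb E\vartheta^2)^{3/8}\{2^mM_m(U)\}^{1/2}. \tag{A.5}$$
In particular, with $\mathcal V=\{0\}$,
$$\sqrt n\,\|D_m\|_U\le C\tau^{1/8}\{2^mM_m(U)\}^{1/2}\le C\tau^{1/8}a_m . \tag{A.6}$$

*Step 3: a partition of the directions.* For $u\in B_\tau$, let $r(u)$ be the least $r\ge0$ such that
$$\|w_{>2^h}\|\le N_h^{-1/4}\|w\|\quad\text{for every }h\ge r\text{ with }N_h\le n .$$
Put $U_r=\{u\in B_\tau:r(u)=r\}$. If $r\ge1$ and $U_r\ne\emptyset$, then $N_{r-1}\le n$ and the inequality fails on $U_r$ at $h=r-1$. Hence
$$\int_{U_r}\|w\|^2d\mu\le N_{r-1}^{1/2}\sum_{j>N_{r-1}}\lambda_j .$$
For $r\ge3$, the first bound in (A.6) and the identity $N_{r-3}=N_{r-1}^{1/4}$ give
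$$n\Big(\sum_{0\le m\le2^{r-3}}\|D_m\|_{U_r}\Big)^2\le C\tau^{1/4}N_{r-1}^{3/4}\sum_{j>N_{r-1}}\lambda_j . \tag{A.7}$$
The sum of the right sides over $r$ with $N_{r-1}\le n$ is at most $C\tau^{1/4}\sum_j\min(j,n)\lambda_j$. By (A.3), this is at most $C\tau^{1/4}nR_n^2$.

*Step 4: decay across levels.* We claim that if $m\le\bar m$ has level $r+s$ with $s\ge-2$, then
$$\sqrt n\,\|D_m\|_{U_r}\le C\tau^{1/4}2^{-s/64}a_m . \tag{A.8}$$
By (A.6) we may assume $s\ge12$. Put $h=r+\lfloor s/2\rfloor$, $m'=2^h$ and $l=2^{\lceil s/2\rceil-5}$. Then $m'<m$, the vector $w_{\le m'}$ involves at most $N_h^2$ coordinates, and
$$N_h^{2l}=2^{2^{r+s-4}}\le2^{m/8}.$$
Let $\mathcal V$ be spanned by the vectors
$$\big(\eta_iV_i^{j+1}1\{V_i\le l^{1/4}\}\,Q(Z_i)\big)_{i\le n},$$
where $Q$ is a monomial of degree $j<l$ in those coordinates. Its dimension is at most $N_h^{2l}\le2^{m/8}$.

For $u\in U_r$, we move $y(u)$ into $\mathcal V$ in three stages.

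1. Replace $e_m$ by $\exp(\mathrm iV\langle Z,w_{\le m'}\rangle)$. By (A.4), the squared error is at most $\kappa^2\tau N_h^{-1/4}$, whose mean is at most $C\tau2^{-s/4}$.
2. Set to zero the entries with $V_i>l^{1/4}$. The squared error is at most $l^{-1}\mathbb P_n\eta^2V^6$, whose mean is at most $C/l$.
3. Replace the exponential by its Taylor polynomial of degree $l-1$. The squared error is at most $(l^{1/2}\tau^2)^l(l!)^{-2}(\mathbb P_n\eta^4V^4)^{1/2}\Sigma^{1/2}$, where $\Sigma=\sup_{\|v\|\le1}\mathbb P_n\langle Z,v\rangle^{4l}$ and $Z$ is restricted to the coordinates of $w_{\le m'}$.

To bound $\Sigma$, note that $\Sigma\le\mathbb EZ_1^{4l}+\|\nu_nZ^{\otimes4l}\|$, with the Euclidean norm on tensors. Since $N_h^{4l}\le\sqrt n$,
$$\mathbb E\Sigma\le(4l)^{2l}+n^{-1/2}(\mathbb E\|Z\|^{8l})^{1/2}\le(4l)^{2l}+n^{-1/2}N_h^{4l}(8l)^{2l}\le2(8l)^{2l}.$$
Thus the third squared error has mean at most $C(8e^2\tau^2l^{-1/2})^l$. If $8e^2\tau^2l^{-1/2}\le1$, this is at most $C\tau^2l^{-1/2}$. Otherwise we simply use $\mathbb E\vartheta^2\le\mathbb E\kappa^2\le C$. In both cases $\mathbb E\vartheta^2\le C\tau^22^{-s/4}$.

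Since $m\ge s$, (A.5) gives $\sqrt n\,\|D_m\|_{U_r}\le C\tau^{7/8}2^{-3s/32}a_m$. The geometric mean of this bound and (A.6), with weights $1/6$ and $5/6$, is (A.8).

*Step 5: summation.* The sets $U_r$ partition $B_\tau$. By (A.3), (A.7) and (A.8),
$$\Big\|\sum_{m=0}^{\bar m}D_m\Big\|_{B_\tau}^2\le\sum_r\Big(\sum_m\|D_m\|_{U_r}\Big)^2\le C\tau^{1/2}\Big\{R_n^2+\frac1n\sum_r\Big(\sum_{s\ge-2}2^{-s/64}A_{r+s}\Big)^2\Big\},$$
where $A_r=0$ for $r<0$. By Young's convolution inequality, the right side is at most $C\tau^{1/2}R_n^2$. □

PROOF OF PROPOSITION 3.1. We use a Fourier representation of ridge functions, in the spirit of Barron (1993). Each $f\in\{1-\rho,\chi,\psi\}$ has compact support and a Lipschitz derivative. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$f(x)-f(0)=\int(e^{\mathrm i\theta x}-1)\hat f(\theta)\,d\theta,\qquad\int(1+|\theta|)^{5/4}|\hat f(\theta)|\,d\theta<\infty .$$
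Let $\sum_ju_j\otimes u_j\le\mathbb I$, and let $t_j>0$ satisfy $t_j\ge\sigma(u_j)/2$. For $\theta\ne0$, the measure with mass $(t_j/\theta)^2$ at $\theta u_j/t_j$ is admissible and is carried by $B_{1+2|\theta|}$. Lemma A.2 and Minkowski's inequality give
$$\Big(\mathbb E\sup\sum_jt_j^2\big|\nu_n[\eta\{f(\langle X,u_j\rangle/t_j)-f(0)\}]\big|^2\Big)^{1/2}\le CR_n\int|\theta|(1+2|\theta|)^{1/4}|\hat f(\theta)|\,d\theta\le CR_n ,$$
where the supremum is over all such families. With $\eta=1$, this bounds the first two terms of $\omega$. For the third, use $\psi(0)=0$ and
$$\|\nu_n[\psi(\cdot)X]\|^2=\sum_k\lambda_k\,|\nu_n[VZ_k\psi(\cdot)]|^2 .\qquad\square$$

### A.3 The upper bound

PROOF OF THEOREM 3.1. Let $f=\widehat\sigma^2-\sigma^2$. For a given $u$, abbreviate $s=\widehat\sigma(u)$, $\sigma=\sigma(u)$, $\omega=\omega(u)$ and $x=\langle X,u\rangle$. We first show that
$$|s-\sigma|\le C\omega . \tag{A.9}$$
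If $\sigma=0$, then $s=0$. If $s\ge\sigma/2>0$, then $\mathbb P_n\rho(x/s)=b$, so
$$\omega\ge s\,|\bar\rho(s/\sigma)-\bar\rho(1)|\ge c|s-\sigma| .$$
If $s<\sigma/2$, then $\mathbb P_n\rho(2x/\sigma)\le b$, so $\omega\ge(\sigma/2)\{\bar\rho(1/2)-b\}$. This proves (A.9).

Next suppose that $\sigma>0$ and $\omega\le\epsilon_0\sigma$, where $\epsilon_0$ is a small constant. By (A.9), $s/\sigma$ is close to $1$. Also $|\nu_n\chi(x/s)|\le\omega/s$, so $u$ is regular. Since $\mathbb E(X\mid x,V)=x\,\Gamma u/\sigma^2$,
$$\nabla(u)=2\Gamma u\,\frac{s^2}{\sigma^2}\,\frac{\mathbb E\chi(x/s)}{\mathbb P_n\chi(x/s)}+O(\omega)=2\Gamma u+O(\omega).$$
Here the expectation is taken with $s$ fixed, and we used $\|\Gamma u\|\le\lambda_1^{1/2}\sigma$. By Lemma A.1, $f$ is differentiable at $u$, with a gradient of norm at most $C\omega$.

Now take a segment $[u,u']$, and let $\bar\omega$ be the supremum of $\omega$ on it. We claim that
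$$|f(u')-f(u)|\le C\bar\omega\|u-u'\|+C\bar\omega^2 . \tag{A.10}$$
If $\bar\omega=0$, this follows from (A.9). Otherwise, since $\sigma$ is convex, the set where $\sigma\le\bar\omega/\epsilon_0$ is a closed subsegment, possibly empty. On it, $|f|\le C\bar\omega^2$ by (A.9). On the closure of its complement, the gradient of $f$ has norm at most $C\bar\omega$. This proves (A.10).

Let $\mathcal L^*\subset\mathcal H_\delta$ attain $\beta(\delta)$, and write $\widehat{\mathcal L}=\widehat{\mathcal L}_\delta$. Apply (A.10) to $u_j=\delta_j-\pi_{\mathcal L^*}\delta_j$ and $u_j'=\delta_j-\pi_{\widehat{\mathcal L}}\delta_j$. Any choice of points $v_j\in[u_j,u_j']$ satisfies $\sum_jv_j\otimes v_j\le2\mathbb I$. As $\omega$ is homogeneous of degree one, $\sum_j\bar\omega_j^2\le2W_n^2$. Moreover, $\sum_j\|u_j-u_j'\|^2=d^2(\widehat{\mathcal L},\mathcal L^*)$. From $\widehat\Psi_\delta(\widehat{\mathcal L})\le\widehat\Psi_\delta(\mathcal L^*)$ we obtain
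$$\operatorname{tr}\{\Gamma(\pi_{\mathcal L^*}-\pi_{\widehat{\mathcal L}})\}\le CW_n\,d(\widehat{\mathcal L},\mathcal L^*)+CW_n^2 .$$

For any $q$-dimensional $\mathcal L$,
$$\sum_{k\le q}(1-\|\pi_{\mathcal L}\phi_k\|^2)=\sum_{k>q}\|\pi_{\mathcal L}\phi_k\|^2=\tfrac12d^2(\mathcal L,\mathcal L_q).$$
Therefore
$$\tfrac12(\lambda_q-\lambda_{q+1})\,d^2(\mathcal L,\mathcal L_q)\le\operatorname{tr}\{\Gamma(\pi_{\mathcal L_q}-\pi_{\mathcal L})\}\le\tfrac12\lambda_1d^2(\mathcal L,\mathcal L_q).$$
With $d=d(\widehat{\mathcal L},\mathcal L_q)$ and $\beta=\beta(\delta)$, these inequalities give $d^2\le C\{\beta^2+W_n(d+\beta)+W_n^2\}$. The theorem follows. □

### A.4 The lower bound

For $s=\widehat\sigma(u)>0$, define
$$T(u)=s\,\mathbb P_n[VZ_1\psi(\langle X,u\rangle/s)],$$
and set $T(u)=0$ if $s=0$. This function is homogeneous of degree one. For regular $u$, $|\langle\nabla(u),\phi_1\rangle|\ge c|T(u)|$.

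The first lemma turns a family with large values of $T$ into a basis with a large error.

**Lemma A.3.** *Suppose that $\mathbb P_n\|X\|^2\le2\mathbb E\|X\|^2$. Let $\mathcal K\subset\mathcal L_q^\perp$ be finite-dimensional, with all $X_i\in\mathcal L_q\oplus\mathcal K$, and let $\sum_{j\le p}u_j\otimes u_j=\pi_{\mathcal K}$. Put*
$$\mathcal E=\sum_{u_j\text{ not regular}}\mathbb P_n\langle X,u_j\rangle^2 .$$
*Then there is an exact basis such that, for it and for all its extensions, every minimizer satisfies*
$$d^2(\widehat{\mathcal L}_\delta,\mathcal L_q)\ge c\sum_{u_j\text{ regular}}T(u_j)^2-C\mathcal E .$$

PROOF. We use Naimark's dilation. The map $x\mapsto(\langle x,u_j\rangle)_{j\le p}$ is an isometry from $\mathcal K$ into $\mathbb R^p$. Extend its inverse to an isometry from $\mathbb R^p$ into $\mathcal L_q^\perp$, and let $\delta_1,\dots,\delta_p$ be the images of the canonical vectors. Then $\delta=(\phi_1,\dots,\phi_q,\delta_1,\dots,\delta_p)$ is exact, and $\langle X_i,\delta_j\rangle=\langle X_i,u_j\rangle$. Extending $\delta$ amounts to adding vectors $u_j=0$, so it suffices to treat $\delta$ with constants that do not depend on $p$.

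Write $\pi_q=\pi_{\mathcal L_q}$, and let $\sum'$ denote a sum over the regular $u_j$. By (A.1),
$$\textstyle\sum'\|\nabla(u_j)\|^2\le C\sum_j\widehat\sigma^2(u_j)\le C .$$
Let $\mathcal L\subset\mathcal H_\delta$ have dimension $q$, and put $d=d(\mathcal L,\mathcal L_q)$. Apply Lemma A.1 to the regular terms of (2), and (A.1) to the others, including those of $\phi_1,\dots,\phi_q$. This gives
$$\widehat\Psi_\delta(\mathcal L)-\widehat\Psi_\delta(\mathcal L_q)=-\textstyle\sum'\langle\nabla(u_j),\pi_{\mathcal L}\delta_j\rangle+O(d^2+\mathcal E).$$
The operator $(\mathbb I-\pi_q)\pi_{\mathcal L}(\mathbb I-\pi_q)$ is nonnegative with trace $d^2/2$, so its Hilbert–Schmidt norm is at most $d^2/2$. We may therefore replace $\nabla(u_j)$ by $\pi_q\nabla(u_j)$ in the expansion.

Let $S^2=\sum'\|\pi_q\nabla(u_j)\|^2$, so that $S\le C$. We may assume $S>0$. For every $\mathcal L$, the difference above is at least $-Sd-C(d^2+\mathcal E)$.

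Now choose $k\le q$ such that the numbers $\gamma_j=\langle\nabla(u_j),\phi_k\rangle$ satisfy $\|\gamma\|^2\ge S^2/q$. Form $\mathcal L$ by replacing $\phi_k$ with
$$\phi_k\cos\theta+\|\gamma\|^{-1}\sin\theta\,\textstyle\sum'\gamma_j\delta_j .$$
For this subspace the difference is $-\|\gamma\|\sin\theta\cos\theta+O(\theta^2+\mathcal E)$. Taking $\theta$ to be a small multiple of $S$ makes it at most $-cS^2+C\mathcal E$.

Every minimizer therefore satisfies $Sd+Cd^2\ge cS^2-C\mathcal E$. Hence $d^2\ge cS^2-C\mathcal E$, and $S^2\ge c\sum'T(u_j)^2$. □

The next lemma constructs the family on one set of coordinates. Its proof conditions a Gaussian matrix on one linear image, a device familiar from Bolthausen (2014). Let $\mathcal H_J=\operatorname{span}\{\phi_k:k\in J\}$.

**Lemma A.4.** *There is $c_0\in(0,1)$ with the following property. For each $\epsilon>0$ there are $K_0$ and $c_\epsilon>0$ such that, if $J\subset\{q+1,q+2,\dots\}$ is finite, $0<\ell_k\le\lambda_k$ for $k\in J$, and*
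$$K:=\frac{\sum_J\ell_k}{\max_J\ell_k}\ge K_0,\qquad|J|\le\min(4K^2,c_0n),$$
*then with probability at least $1-\epsilon$ there is a finite family in $\mathcal H_J$ with*
$$\sum_ju_j\otimes u_j\le\pi_{\mathcal H_J},\qquad\sum_jT(u_j)^2\ge\frac{c_\epsilon}n\Big(\sum_{k\in J}\sqrt{\ell_k}\Big)^2 .$$

PROOF. The bounded function $x\mapsto\mathbb E[V^2\psi'(Vx)]$ is the second derivative of the bounded nonconstant function $\mathbb E\rho(Vx)$. So it is not a polynomial. Hence some Hermite polynomial $H$ of degree $l\ge4$, normalized by $\mathbb EH^2(Z_1)=1$, satisfies
$$\kappa_0:=2^{-l/2}\,\mathbb E|Z_1|\;\mathbb E[V^2H(Z_1)\psi'(VZ_1)]\ne0 .$$

Let $L=\sum_J\ell_k$ and $p_k=\ell_k/L$, so that $\sum p_k^2\le1/K$. List the indices in decreasing order of $p_k$, and assign them alternately to $J''$ and $J'$, starting with $J''$. Each set carries mass $1/2+O(1/K)$, and
$$\bar\alpha:=\sum_{J''}\sqrt{p_k}\quad\text{satisfies}\quad\tfrac12\sqrt K\le\tfrac12\sum_J\sqrt{p_k}\le\bar\alpha\le\sqrt{c_0n}.$$
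Put $Y_i=(\sqrt{p_k}Z_{ik})_{k\in J'}$. Draw $\zeta=(\zeta_k)_{k\in J'}$ standard Gaussian and independent of the sample. Define
$$y_i=n^{-1/2}\operatorname{sign}(Z_{i1})\,H\big(\langle Y_i,\zeta\rangle/\|Y_i\|\big),\qquad\zeta_k=\sum_iZ_{ik}y_i\quad(k\in J''),$$
and let $u=\sum_{k\in J}(\ell_k/\lambda_k)^{1/2}\zeta_k\phi_k$. We write $\mathbb E_\zeta$ for the mean over $\zeta$ with the sample fixed.

*Step 1: the random direction $u$ is evenly spread.* The matrix $\mathbf Q=\mathbb E_\zeta yy^{\mathrm T}$ has diagonal entries $1/n$. Its other entries are $\pm\varrho_{ii'}^l/n$, where $\varrho_{ii'}$ is the cosine of the angle between $Y_i$ and $Y_{i'}$. The eighth moments of $\langle Y_1,Y_2\rangle$ and of $\|Y_1\|^2-\mathbb E\|Y_1\|^2$ are at most $C(\sum p_k^2)^4\le CK^{-4}$. Separating the event that $\|Y_1\|^2$ or $\|Y_2\|^2$ is below $1/4$, we get $\mathbb E\varrho_{12}^8\le CK^{-4}$.

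Bounding the off-diagonal part of $\mathbf Q$ by its Frobenius norm gives $\mathbb E\|\mathbf Q\|\le n^{-1}+CK^{-2}$. The matrix $\mathbf Z=(Z_{ik})_{i\le n,\,k\in J''}$ is independent of $\mathbf Q$. By T4 and the bounds on $|J|$,
$$\mathbb E\|\mathbb E_\zeta u\otimes u\|\le1+\mathbb E\|\mathbf Z^{\mathrm T}\mathbf Q\mathbf Z\|\le C(1+|J|\,\mathbb E\|\mathbf Q\|)\le C . \tag{A.11}$$

*Step 2: the projections on $u$.* From here on, probabilities are joint in the sample and $\zeta$. Limits are taken as $K\to\infty$, along arbitrary admissible choices of $n$, $J$ and $\ell$. Note that $n\ge K$. We have $\langle X_i,u\rangle=\sqrt L\,V_iz_i$, where $z=\sum_{k\in J}\sqrt{p_k}\zeta_kZ_{\cdot k}$.

The part of this sum over $J'$ equals $s_1\xi$. Here $s_1^2=\sum_{J'}p_k\zeta_k^2\to1/2$ in probability, and $\xi\sim N(0,\mathbf I_n)$ is independent of $\zeta$, the $V_i$ and the $Z_{i1}$. Both $\xi_i$ and $\langle Y_i,\zeta\rangle/\|Y_i\|$ are standard normal, and their difference tends to $0$ in probability. By uniform integrability,
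$$\sqrt n\,y_i=\operatorname{sign}(Z_{i1})\{H(\xi_i)+\varepsilon_i\},$$
where the $\varepsilon_i$ are identically distributed and $\mathbb E\varepsilon_i^4\to0$. In particular, $\|y\|\to1$ in probability.

Now condition on $\zeta$ and on the whole sample except $\mathbf Z$. The variables $\gamma_k=\zeta_k/\|y\|$, $k\in J''$, are independent $N(0,1)$. They are also independent of the components of the columns $Z_{\cdot k}$ orthogonal to $y$. So the part of the sum over $J''$ equals
$$\Big(\sum_{J''}\sqrt{p_k}\gamma_k^2\Big)y+s_2\,\pi_{y^\perp}\xi',\qquad s_2^2=\sum_{J''}p_k\zeta_k^2\to1/2\text{ in probability}.$$
Here $\xi'\sim N(0,\mathbf I_n)$ is independent of the conditioning variables and of the $\gamma_k$; we enlarge the probability space to supply its component along $y$. The sum $\sum\sqrt{p_k}\gamma_k^2$ has mean $\bar\alpha$ and variance at most $2$. Consequently,
$$z=z^0+\alpha y,\qquad z^0=s_1\xi+s_2\xi',\qquad\alpha=\bar\alpha+O_P(1)=\bar\alpha\{1+o_P(1)\}.$$

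*Step 3: the value of $T(u)$.* The variables $x_i^*=V_i(\xi_i+\xi_i')/\sqrt2$ are independent copies of $VZ_1$, and $\mathbb P_n|Vz-x^*|\le C\sqrt{c_0}+o_P(1)$. The loss $\rho$ is Lipschitz and $\bar\rho'(1)<0$. So, for small $c_0$, the $M$-scale $s$ of the $V_iz_i$ satisfies $|s-1|\le C\sqrt{c_0}$ with probability tending to one. Taylor's formula gives
$$\mathbb P_n[VZ_1\psi(Vz/s)]=\mathbb P_n[VZ_1\psi(Vz^0/s)]+\frac\alpha s\,\mathbb P_n[V^2Z_1y\,\psi'(Vz^0/s)]+O\big(\alpha^2\,\mathbb P_n[V^3|Z_1|y^2]\big).$$

For the first term, apply T3 to the centred functions $VZ_1\psi(V(a\xi+a'\xi'))$. It is $O_P(n^{-1/2})$, and hence $o_P(\bar\alpha/\sqrt n)$. The third term is at most $(\bar\alpha/\sqrt n)\{C\sqrt{c_0}+o_P(1)\}$, because $\bar\alpha\le\sqrt{c_0n}$.

In the second term, $\psi'$ is Lipschitz, so the law of large numbers gives
$$\sqrt n\,\mathbb P_n[V^2Z_1y\,\psi'(Vz^0/s)]=\mathbb E[V^2|Z_1|H(\xi)\psi'(x^*)]+O(\sqrt{c_0})+o_P(1).$$
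The expectation equals $\kappa_0$, since $\xi$ and $(\xi+\xi')/\sqrt2$ have correlation $2^{-1/2}$. None of the constants in these bounds depends on $c_0$. We can thus fix $c_0$ so small that, with probability tending to one,
$$|T(u)|\ge\tfrac12|\kappa_0|\sqrt L\,\bar\alpha/\sqrt n\ge\tfrac14|\kappa_0|\,n^{-1/2}\sum_J\sqrt{\ell_k}.$$

*Step 4: a finite family.* Use Markov's inequality on the last event and on (A.11). For large $K_0$, with probability at least $1-\epsilon$, the sample satisfies
$$\mathbb E_\zeta T(u)^2\ge\frac cn\Big(\sum_J\sqrt{\ell_k}\Big)^2,\qquad\|\mathbb E_\zeta u\otimes u\|\le C/\epsilon .$$
Fix such a sample. By the strong law of large numbers, the same inequalities hold, up to a factor $2$, for averages over some finite number $N$ of values of $\zeta$. Multiplying the corresponding vectors $u$ by $\{\epsilon/(2CN)\}^{1/2}$ gives the family. □

PROOF OF THEOREM 3.2. The constants in Steps 2 and 3 below may depend on $\epsilon$. Let $n_0=\lfloor c_0n\rfloor$. Divide the indices above $q$ into the groups $\mathcal G_1=(q,n_0]$ and $\mathcal G_t=((t-1)n_0,tn_0]$, $t\ge2$.

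*Step 1: regularity within a group.* Call a group *good* if every $u\in\mathcal H_{\mathcal G_t}$ with $\sigma(u)>0$ is regular. For $f\in\{\rho,\chi\}$, symmetrization and contraction give
$$\mathbb E\sup\{|\nu_nf(\langle X,u\rangle)|:\ u\in\mathcal H_{\mathcal G_t},\ \sigma(u)\le2\}\le C\sqrt{c_0}.$$
Suppose both suprema are below a small constant. Then $\sigma(u)=1$ implies that $\widehat\sigma(u)$ is close to $1$ and that $u$ is regular, so the group is good. Decrease $c_0$ if necessary, which does not affect Lemma A.4. By the bounded differences inequality, each group is then good with probability at least $1-e^{-cn}$.

*Step 2: the choice of coordinates.* Give a pair $(J,\ell)$ the *value* $n^{-1}(\sum_J\sqrt{\ell_k})^2$, discarding indices with $\ell_k=0$. Choose $r_0$ such that $N_{r_0-1}/2\ge\max(K_0,q)$. We consider three collections of pairs.

The first consists of $J=\mathcal G_t$, $t\ge1$, with the constant weights $\ell_k=\lambda_{tn_0}$. For large $n$, its total value is at least
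$$cn_0\sum_{t\ge1}\lambda_{tn_0}\ge c\sum_{k>n_0}\lambda_k .$$

The second and third consist of the pairs
$$J=\big(N_{r-1}/2,\ \min(N_r,n_0)\big],\qquad\ell_k=\min(\lambda_k,\lambda_{N_{r-1}}),$$
for even and odd $r\ge r_0$ respectively, with $N_{r-1}<n_0$ and $\lambda_{N_{r-1}}>0$. Here $K\ge N_{r-1}/2$ and $|J|\le N_r\le4K^2$. The value of such a pair is at least $n^{-1}(\sum_{k\in I_r,\,k\le n_0}\sqrt{\lambda_k})^2$.

Within each collection the sets are disjoint, each lies in one group, and Lemma A.4 applies when $n$ is large. By the Cauchy–Schwarz inequality,
$$n^{-1}\Big(\sum_{n_0<k\le n}\sqrt{\lambda_k}\Big)^2\le\sum_{k>n_0}\lambda_k .$$
The blocks with $r<r_0$ contribute at most $C/n$ to $R_n^2$. Hence either $R_n^2\le C/n$, or some finite part of one collection has total value at least $cR_n^2$.

In the latter case, use that finite part. For each of its pairs, with probability at least $1-2\epsilon$, Lemma A.4 succeeds and the group containing $J$ is good. By Markov's inequality, with probability at least $1-4\epsilon$ these pairs carry at least half of the total value. Take the union of their families.

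In the former case, take the single vector $\phi_{q+1}$. Given the $V_i$ and the $Z_{i,q+1}$, the variable $\sqrt n\,T(\phi_{q+1})$ is centred normal. Its variance converges to $\lambda_{q+1}\mathbb E[V^2\psi^2(VZ_1)]>0$.

In both cases, with probability at least $1-4\epsilon$, we obtain finitely many vectors $u_j$ with $\sum_jT(u_j)^2\ge cR_n^2$. Each lies in a good group, and those in $\mathcal G_t$ satisfy $\sum u_j\otimes u_j\le\pi_{\mathcal H_{\mathcal G_t}}$.

*Step 3: completion.* Choose a nonrandom $t^*$ such that the first $t^*$ groups contain all the sets used, and $\sum_{k>t^*n_0}\lambda_k\le n^{-2}$. In each of these groups, take the spectral decomposition of $\pi_{\mathcal H_{\mathcal G_t}}-\sum u_j\otimes u_j$ and add the resulting vectors, so that the sum becomes $\pi_{\mathcal H_{\mathcal G_t}}$. Finally, add an orthonormal basis for the span of the components of $X_1,\dots,X_n$ beyond the index $t^*n_0$.

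The completed family satisfies the conditions of Lemma A.3. Vectors with $\sigma(u)=0$ contribute nothing to $\mathcal E$ or to $T$, so
$$\mathcal E\le\sum_{t\le t^*}1\{\mathcal G_t\text{ is not good}\}\,\mathbb P_n\|\pi_{\mathcal H_{\mathcal G_t}}X\|^2+\mathbb P_n\sum_{k>t^*n_0}\langle X,\phi_k\rangle^2 .$$
By Step 1 and the Cauchy–Schwarz inequality, the right side has mean at most $Ce^{-cn}+Cn^{-2}$. It is therefore $o_P(R_n^2)$. Also $\mathbb P_n\|X\|^2\le2\mathbb E\|X\|^2$ with probability tending to one. For large $n$, Lemma A.3 gives the conclusion with probability at least $1-5\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. □

PROOF OF COROLLARY 3.1. Exact bases have $\beta(\delta)=0$, so (a) follows from Proposition 3.1 and the two theorems.

For any fixed $N$ and $n\ge N$, the Cauchy–Schwarz inequality gives
$$R_n^2\le\frac2n\Big(\sum_{k\le N}\sqrt{\lambda_k}\Big)^2+2\sum_{k>N}\lambda_k .$$
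Hence $R_n\to0$, and (b) follows from Theorem 3.1.

If (4) fails, then $nR_n^2\to\infty$ by monotone convergence. If (4) holds, then $\sum_kk\lambda_k<\infty$ by (A.3). Since $n\sum_{k>n}\lambda_k\le\sum_kk\lambda_k$, the sequence $nR_n^2$ is then bounded. Together with (a), this proves (c). □
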